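# Limits of Kernel Memory Networks: Optimal Noise Contraction over All Positive-Definite Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much noise one update can remove in a network that stores $M$ uniformly random points of the unit sphere in $\mathbb R^N$ by minimum-norm kernel interpolation. We allow every positive-definite kernel that is shared by the neurons and chosen before the patterns are drawn, even with infinitely many features. Suppose that random noise of a fixed size must be reduced, with high probability, by a fixed factor $\lambda$ that plain rescaling cannot reach. Then the capacity is polynomial, and we find its exact exponent outside a discrete set of boundary cases. At the exponential load $M=e^{RN}$, the best radius within which almost all patterns contract every cue by the factor $\lambda$ is
$$(1+o(1))\,\frac{2\lambda}{\sqrt{1-\lambda^2}}\cdot\frac1{\kappa(1+\kappa)N},\qquad (1+\kappa)\log(1+\kappa)-\kappa\log\kappa=R .$$
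Both limits are attained by the sum of a Gegenbauer kernel and a linear kernel. The indefinite kernel of Iatropoulos, Brea and Gerstner achieves a radius of order one, so positive definiteness costs a factor of order $N$. The bounds concern contraction in a single update and do not exclude slow or non-monotone recall.

## 1 Introduction

Kernel memory networks, introduced by Iatropoulos, Brea and Gerstner [8], treat the design of an associative memory as a problem in kernel learning. For continuous patterns, that work makes two proposals. The first is normative: each neuron should interpolate the patterns with minimum weight norm, since this optimizes a bound on the region where the update is a contraction. The second is a concrete model, with the kernel $\exp[-(\|x-y\|/r)^\beta]$. As $\beta\to\infty$, it stores exponentially many patterns and removes macroscopic noise in one step.

There is a gap between the two proposals. The first needs a feature map, and hence a positive-definite kernel. The kernel in the second is positive definite only for $\beta\le2$ [14]. One might hope to close the gap with a better kernel, since an infinite-dimensional feature space places no limit on the number of fixed points. We show that no positive-definite kernel closes it, and we determine how close the best one comes.

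### 1.1 Our contribution

All results are for uniformly random patterns on the sphere. The upper bounds assume no invariance, smoothness, eigenvalue decay or finite dimension of the kernel.

- We prove that the normalized posterior feature of any kernel has almost no weight on any fixed function space of dimension $o(M)$ (Property 1).
- We show that contracting random noise of fixed size, by more than rescaling does, limits the load to $O(N^k)$ for an explicit integer $k$. The exponent is attained outside boundary cases (Property 3).
- We find the optimal radius of contraction by a fixed factor, with its leading constant, whenever $\log^2N\ll\log M=O(N)$ (Properties 4.1 and 4.2).
- At exponential load, we show that minimum-norm interpolation of random labels needs a Lipschitz bound of order at least $\sqrt N$, although $O(1)$-Lipschitz interpolants exist (Property 6).

### 1.2 Related work

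Attractors of interpolating autoencoders are studied in [12], and for a neural tangent kernel in [9]. Basins of binary networks with a Gaussian kernel are examined in [17]. These works treat particular models. Recent capacity bounds for kernel memories [5, 19] concern a finite number of features. The softmax network [11, 13] has exponential capacity, but it is not a kernel interpolant.

The law of robustness [3] bounds Lipschitz constants through the number of parameters, and says nothing when that number is infinite. The kernel versions in [2, 4] focus on random-feature and tangent kernels. Property 1 is closest in spirit to the polynomial approximation barrier [6] and the conservation law of [15]. Those results limit how much a kernel can learn from $M$ samples, whereas ours limits how smooth the remaining uncertainty can be. We know of no earlier bound on contraction that covers all kernels.

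The proofs use two classical identities: the rank-one update of a pseudoinverse [7], and the expression of partial correlations through a precision matrix [10].

## 2 Background

Let $\xi^1,\dots,\xi^M$ be independent and uniform on $\mathbb S=\mathbb S^{N-1}$, and let $\mathbf X$ have these columns. A *kernel* is a function $K(x,y)=\langle\phi(x),\phi(y)\rangle$, where $\phi$ is a Borel map into a separable real Hilbert space. It may depend on $N$, $M$ and all noise parameters, but not on the patterns. The update rule of [8, Property 4] is
$$F(s)=\mathbf X\mathbf K^\dagger K(\mathbf X,s),\qquad \mathbf K=K(\mathbf X,\mathbf X).\tag{1}$$
It is the unique least-squares fit of the patterns whose weights lie in the span of their features.

For $\lambda\in(0,1)$, we say that the network *corrects* the cue $s$ for the pattern $\xi$ if
$$F(\xi)=\xi\quad\text{and}\quad\|F(s)-\xi\|\le\lambda\|s-\xi\|.\tag{2}$$
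A *random cue at distance $\delta$* is uniform among the points of $\mathbb S$ at distance $\delta$ from $\xi^1$. A pattern *contracts at radius $\varrho$* if every cue in $\mathbb S$ within distance $\varrho$ is corrected for it. This holds, for example, if the pattern is fixed and the Jacobian of $F$ has norm at most $\lambda$ on the surrounding ball, which is the type of certificate used in [8, Appendix E.1].

Let $D_j$ be the dimension of the polynomials of degree at most $j$ on $\mathbb S$. Let $P_j$ be the Gegenbauer polynomial of $\mathbb S$, normalized by $P_j(1)=1$. We write
$$T=\frac{\lambda}{\sqrt{1-\lambda^2}},\qquad \Lambda_j=\frac{j(j+N-2)}{N-1}.$$
A *$\delta$-pair* is a uniformly random pair $(x,s)\in\mathbb S^2$ with $\|x-s\|=\delta$. Its law is symmetric, and $x^\top s=1-\delta^2/2$.

## 3 The effect of storing one more pattern

Fix $Z=(\xi^2,\dots,\xi^M)$. Let $G$ be the network that stores $Z$, and $F_x$ the network that stores $Z$ and $x$. Let $\psi(x)$ be the component of $\phi(x)$ orthogonal to the features of $Z$. Define
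$$r(x)=x-G(x),\qquad v(x)=\frac{r(x)}{\|r(x)\|},\qquad u(x)=\frac{\psi(x)}{\|\psi(x)\|},$$
$$c(x,s)=\langle u(x),u(s)\rangle,\qquad \ell(x,s)=\frac{\langle\psi(x),\psi(s)\rangle}{\|\psi(x)\|^2},$$
where a quotient with zero denominator is zero. In Gaussian process terms, $c$ is the posterior correlation given $Z$. The numbers $c(x,s)$, $\ell(x,s)$ and $\ell(s,x)$ have the same sign, and $\ell(x,s)\ell(s,x)=c(x,s)^2$.

Whenever $F_x(x)=x$, we have $F_x=G+\ell(x,\cdot)r(x)$ (Appendix B). Equivalently,
$$F_x(s)-x=(s-x)-\big[r(s)-\ell(x,s)r(x)\big].\tag{3}$$

Two properties now constrain $c$ from opposite sides.

**Property 1 (Posterior correlations decay).** *Let $\Pi_q$ be the orthogonal projection in $L^2(\mathbb S)$ onto polynomials of degree at most $q$, applied to each coordinate of $u$. For every kernel,*
$$\mathbb E\|\Pi_qu\|_{L^2}^2\le D_q/M.\tag{4}$$
*Consequently, for a $\delta$-pair independent of $Z$,*
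$$\mathbb E\,c(x,s)\le D_q/M+\sup_{j>q}|P_j(1-\delta^2/2)|.\tag{5}$$

**Property 2 (Correction forces correlation).** *Let $x\ne s$ be points of $\mathbb S$ such that $F_x$ corrects $s$ for $x$, and $F_s$ corrects $x$ for $s$. Put*
$$e=\frac{s-x}{\|s-x\|},\qquad a=-e^\top v(x),\qquad a'=e^\top v(s).$$
*If $|a|,|a'|<\sqrt{1-\lambda^2}$, then*
$$c(x,s)\ge \exp[-f(a)-f(a')],\qquad f(a)=\operatorname{artanh}\frac{Ta}{\sqrt{1-a^2}},\tag{6}$$
*and*
$$\|v(s)-v(x)\|\le\frac{2(a+a')}{\sqrt{1-\lambda^2}-|a|}.\tag{7}$$

*Remark.* Property 2 uses the fact that a cue could just as well have been the stored pattern. It holds whatever the other patterns contribute through $G$, so we never need to estimate the cross-talk of a general kernel. Both properties are proved in Appendix B.

## 4 Optimal kernel memory networks

The optimal networks have kernels of the form
$$K(x,y)=P_k(\hat x^\top\hat y)+\frac{(1-\theta)N}{\theta M}\,\hat x^\top\hat y,\qquad \hat x=x/\|x\|,\quad 0<\theta\le1.\tag{8}$$
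Near a pattern $\xi$, they act approximately as $s\mapsto\theta P_k(\xi^\top s)\xi+(1-\theta)s$. The first term removes noise but loses amplitude. The second preserves amplitude but keeps the noise.

### 4.1 Capacity at a fixed noise level

The rescaling $s\mapsto(1-\delta^2/2)s$ reduces the error by the factor $\sqrt{1-\delta^2/4}$ without storing anything. We therefore ask for a smaller factor.

**Property 3 (Polynomial storage capacity).** *Fix $0<\delta<\sqrt2$ and $0<\lambda<\sqrt{1-\delta^2/4}$, and set*
$$\rho=1-\frac{\delta^2}2,\qquad \tau=\frac{\sqrt{4-\delta^2}-T\delta}{\sqrt{4-\delta^2}+T\delta},\qquad k=\Big\lfloor\frac{\log\tau}{\log\rho}\Big\rfloor .$$

*(a) There are $C,\epsilon_0>0$, depending only on $\delta$ and $\lambda$, such that for large $N$ and $M\ge CN^k$, every kernel fails to correct a random cue at distance $\delta$ with probability at least $\epsilon_0$.*

*(b) Suppose that $k\ge1$ and $\log\tau/\log\rho$ is not an integer. For each fixed $\epsilon\in(0,1)$ and $M=\lfloor N^{k-\epsilon}\rfloor$, a kernel of the form (8) corrects such a cue with probability tending to one.*

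*Remark.* For example, halving noise of size $\delta=1/2$ gives $k=2$. This task is possible with $N^{2-\epsilon}$ patterns, and no kernel performs it reliably with $CN^2$. Proofs are in Appendices C.1 and D.2.

### 4.2 The optimal radius of contraction

Let $p$ be the least integer with $D_p\ge M$, and put $\Lambda=\Lambda_p$.

**Property 4.1 (Upper bound on the radius).** *Fix $\lambda\in(0,1)$, and suppose that $\log M/\log N\to\infty$ and $\log M=O(N)$. For any sequence of kernels and any $w>0$, let*
$$\alpha(w)=\limsup_{N\to\infty}\ \mathbb P(\xi^1\text{ contracts at radius }w/\Lambda).$$
*Then $\alpha(w)<1$ for every $w>2T$, and $\alpha(w)=O(w^{-1/2})$ as $w\to\infty$.*

**Property 4.2 (The bound is attained).** *Suppose in addition that $\log M/\log^2N\to\infty$. For every $w<2T$, there are kernels of the form (8) such that, with probability tending to one, Eq. 2 holds for all $M$ patterns and all cues in $\mathbb R^N$ within distance $w/\Lambda$ of them.*

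*Remark.* The probability in Property 4.1 is the expected fraction of patterns that contract. The optimal radius is thus $(2T+o(1))/\Lambda$, and only a vanishing fraction of patterns can have a radius of larger order. For $M=e^{RN}$, Stirling's formula gives $p/N\to\kappa$ and $\Lambda\sim\kappa(1+\kappa)N$, which yields the formula in the abstract. Proofs are in Appendices C.2 and D.3.

**Comparison to the Exp$_\beta$ network.** When $\log M=O(N)$, the patterns are separated by a positive constant with high probability (Eq. 10). The zero-temperature network of [8] then removes all error within a constant radius. At exponential load, this radius exceeds that of every positive-definite kernel by a factor of order at least $N$.

### 4.3 Two non-asymptotic bounds

In this section $N,M\ge20$, and $m$ is the least integer with $D_m>M/20$. At exponential load, $\Lambda_m=\Theta(N)$. The first bound allows $\lambda$ to approach one.

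**Property 5 (Weak contraction).** *Let $\sqrt{2/\Lambda_m}\le\delta\le\sqrt2$. If some kernel corrects a random cue at distance $\delta$ with probability at least $0.99$, then*
$$1-\lambda^2\le49\Big(\frac\delta2+\frac{10}{\sqrt{N-1}}\Big)^2 .$$

At exponential load, this gives $1-\lambda^2=O(\delta^2)$, the same order as plain rescaling. The second bound concerns a feed-forward neuron.

**Property 6 (A law of robustness for all kernels).** *Let $\mathbf y\in\{\pm1\}^M$ be uniform and independent of the patterns, and let $h(s)=\mathbf y^\top\mathbf K^\dagger K(\mathbf X,s)$. If, with probability at least $0.99$, $h$ fits all labels and is $L$-Lipschitz on $\mathbb S$, then $L\ge\sqrt{\Lambda_m/32}$.*

*Remark.* At exponential load this requires $L=\Omega(\sqrt N)$, while the separation of the patterns guarantees that some $O(1)$-Lipschitz interpolant exists. Both proofs are in Appendix C.3.

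## 5 Discussion

**Scope.** Our bounds concern contraction, which is the mechanism behind the basin estimates of [8]. The full basin can be larger. Consider the kernel $\exp[N^2(\hat x^\top\hat y-1)]$ on patterns separated by a constant. One update sends a nearby cue almost to the origin, but in the direction of the right pattern, and a second update restores the amplitude. Such a trajectory first moves away from its target and falls outside Eq. 2. Networks with a non-linear output stage, or with a different kernel for each neuron, are also not covered.

**Summary.** For random continuous patterns, adding features cannot raise the denoising capacity of Eq. 1 beyond an explicit polynomial. A memory with exponential capacity and macroscopic one-step correction must leave the setting of Section 2. The Exp$_\beta$ network does so through an indefinite kernel, and the softmax network through normalization.

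**Future work.** It remains to find the leading constant in Property 3 and to treat neuron-specific kernels. It would also be useful to know the least number of updates that translation-invariant positive-definite kernels need for recall from a macroscopic ball.

# Appendices

## A Facts about the sphere

**Dimensions.** From $D_j=\binom{N+j-1}{j}+\binom{N+j-2}{j-1}$, we obtain
$$D_j\le(N+1)^j,\qquad D_j/D_{j-1}\ge1+(N-1)/j.\tag{9}$$

**Concentration.** For uniform $x\in\mathbb S$, the variable $x_1^2+x_2^2$ has the Beta$(1,\frac{N-2}2)$ law. Hence
$$\mathbb P(|x_1|>t)\le(1-t^2)^{(N-2)/2}.\tag{10}$$
For a $\delta$-pair,
$$e=\frac{s-x}\delta=-\frac\delta2x+\sqrt{1-\delta^2/4}\;n,\tag{11}$$
where, given $x$, the vector $n$ is uniform on the unit sphere of $x^\perp$. If $\|z\|\le1$ and $z$ depends only on $x$, it follows that
$$\mathbb E(e^\top z)^2\le\frac{\delta^2}4+\frac1{N-1},\qquad \mathbb P\Big(|e^\top z|>\frac\delta2+t\Big)\le\min\Big\{\frac1{(N-1)t^2},\,(1-t^2)_+^{(N-3)/2}\Big\}.\tag{12}$$
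The same bounds hold if $z$ depends only on $s$.

**Gegenbauer polynomials.** The following identities are standard [1]. If a Hilbert-valued $g\in L^2(\mathbb S)$ has harmonic components $g_j$, then for a $\delta$-pair
$$\mathbb E\langle g(x),g(s)\rangle=\sum_jP_j(1-\delta^2/2)\|g_j\|_{L^2}^2.\tag{13}$$
For scalar Lipschitz $g$, we have $\mathbb E\|\nabla g\|^2=(N-1)\sum_j\Lambda_j\|g_j\|_{L^2}^2$. If $\zeta$ is a coordinate of a uniform point of $\mathbb S^{N-2}$, then
$$P_j(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,\zeta\big)^j,\qquad |P_j(t)|\le\mathbb E\big(t^2+(1-t^2)\zeta^2\big)^{j/2}.\tag{14}$$
Finally, $P_j'/\Lambda_j$ is the normalized Gegenbauer polynomial of degree $j-1$ in dimension $N+2$. Thus $|P_j'|\le P_j'(1)=\Lambda_j$ and $|P_j''|\le\Lambda_j^2$ on $[-1,1]$, which gives
$$y-y^2/2\le1-P_j(t)\le y,\qquad y=\Lambda_j(1-t).\tag{15}$$

We also need the bound
$$|P_j(t)|\le0.6\qquad\text{if }N\ge20,\ t\ge0,\ \Lambda_j(1-t)\ge1.\tag{16}$$
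It follows from Sonine's argument [16, Ch. 7]. By the Gegenbauer differential equation, the function
$$P_j(t)^2+\frac{(1-t^2)P_j'(t)^2}{(N-1)\Lambda_j}$$
has derivative $2(N-2)tP_j'(t)^2/((N-1)\Lambda_j)$, so it increases on $[0,1]$. At $t=1-1/\Lambda_j$, Eq. 15 and $|P_j'|\le\Lambda_j$ bound it by $1/4+2/(N-1)<0.36$.

## B Storing one more pattern

**Derivation of Eq. 3.** Suppose that $\psi(x)\ne0$. The map $G+\ell(x,\cdot)r(x)$ agrees with $G$ on $Z$ and fits $x$ exactly, so it is a least-squares fit. Its weights lie in the span of the stored features, so it equals $F_x$.

Suppose instead that $\psi(x)=0$ and $F_x(x)=x$. Then the weights of $F_x$ lie in the span of the features of $Z$ and satisfy the normal equations for $Z$. Hence $F_x=G$, as required. $\square$

**Proof of Property 1.** Draw $M+1$ independent uniform points $x_1,\dots,x_{M+1}$, and identify $Z$ with the last $M-1$. For $\epsilon>0$, let $\mathbf H$ be the inverse of the matrix $(K(x_i,x_j))_{ij}+\epsilon\mathbf I$. For $i\ne j$, put $c_{ij}=-H_{ij}/\sqrt{H_{ii}H_{jj}}$. Since $\mathbf H$ is positive definite, every scalar $g\in L^2(\mathbb S)$ satisfies
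$$\sum_{i\ne j}c_{ij}\,g(x_i)g(x_j)\le\sum_ig(x_i)^2 .$$
Taking expectations and using exchangeability gives
$$\mathbb E[c_{12}\,g(x_1)g(x_2)]\le\|g\|_{L^2}^2/M.\tag{17}$$

Let $\Phi$ have the features of $Z$ as columns, and define
$$\mathbf V=\mathbf I-\Phi(\Phi^\top\Phi+\epsilon\mathbf I)^{-1}\Phi^\top,\qquad u_\epsilon(x)=\frac{\mathbf V^{1/2}\phi(x)}{\sqrt{\langle\phi(x),\mathbf V\phi(x)\rangle+\epsilon}}.$$
By the Schur complement formula, the inverse of the leading $2\times2$ block of $\mathbf H$ has entries $\langle\phi(x_i),\mathbf V\phi(x_j)\rangle+\epsilon1_{i=j}$. Therefore $c_{12}=\langle u_\epsilon(x_1),u_\epsilon(x_2)\rangle$, and Eq. 17 becomes
$$\mathbb E_Z\big\|\mathbb E_x[g(x)u_\epsilon(x)]\big\|^2\le\|g\|_{L^2}^2/M .$$

The component of $u_\epsilon(x)$ orthogonal to the columns of $\Phi$ is $\psi(x)/\sqrt{\langle\phi(x),\mathbf V\phi(x)\rangle+\epsilon}$. It has norm at most one and tends to $u(x)$ as $\epsilon\to0$, including when $\psi(x)=0$. Projection does not increase norms, so dominated convergence gives the same inequality for $u$.

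Summing over an orthonormal basis of the polynomials of degree at most $q$ proves Eq. 4. Eq. 5 follows from Eq. 13, since $\|u\|_{L^2}\le1$ and $|P_j|\le1$. $\square$

**Proof of Property 2.** By Eq. 3, the two vectors
$$r(s)-\ell(x,s)r(x),\qquad \ell(s,x)r(s)-r(x)$$
lie within distance $\lambda\|s-x\|$ of $s-x$. They are therefore nonzero elements of the cone
$$\{d:\ e^\top d\ge\sqrt{1-\lambda^2}\,\|d\|\}=\{d:\ \|d_\perp\|\le T\,e^\top d\},$$
where $d_\perp$ is the component orthogonal to $e$. If $r(x)=0$, this forces $a'\ge\sqrt{1-\lambda^2}$, contrary to assumption. Likewise $r(s)\ne0$.

After positive rescaling, the two vectors are $v(s)-l\,v(x)$ and $l'v(s)-v(x)$. Here $l$ and $l'$ have the sign of $c=c(x,s)$, and $ll'=c^2$.

Put $b=\sqrt{1-a^2}$ and $b'=\sqrt{1-a'^2}$. By assumption, $T|a|<b$ and $T|a'|<b'$. Choose $T_1>T$ close enough that these inequalities persist. The cone conditions imply
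$$b'-|l|b<T_1(a'+la),\qquad b-|l'|b'<T_1(a+l'a').$$
If $c\le0$, they give $|l|(b-T_1a)>b'-T_1a'$ and $|l'|(b'-T_1a')>b-T_1a$. Multiplying yields $c^2>1$, which is impossible. Thus $c>0$, and the same conditions give
$$c^2=ll'>\frac{b'-T_1a'}{b+T_1a}\cdot\frac{b-T_1a}{b'+T_1a'} .$$
Letting $T_1\downarrow T$ proves Eq. 6.

Finally, let $\Delta=\|v(s)-lv(x)\|$, so that $\Delta\ge|1-l|$. The cone condition gives
$$\sqrt{1-\lambda^2}\,\Delta\le a'+la\le a+a'+|a|\Delta .$$
Since $\|v(s)-v(x)\|\le\Delta+|1-l|\le2\Delta$, Eq. 7 follows. $\square$

## C Bounds for all kernels

### C.1 Fixed noise

**Proof of Property 3(a).** Let $\epsilon_1$ be the failure probability, and draw a $\delta$-pair independently of $Z$. By symmetry, both corrections in Property 2 hold with probability at least $1-2\epsilon_1$. By Eq. 12, $|a|,|a'|\le\delta/2+N^{-1/4}$ with probability $1-o(1)$.

We have $\delta/2<\sqrt{1-\lambda^2}$ and $\exp[-2f(\delta/2)]=\tau$. Using Eq. 6 on these events and $c\ge-1$ elsewhere, we obtain
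$$\mathbb E\,c(x,s)\ge\tau-4\epsilon_1-o(1).$$
On the other hand, Eqs. 5, 9 and 14 give
$$\mathbb E\,c(x,s)\le(N+1)^k/M+\rho^{k+1}+o(1).$$
The error terms do not depend on the kernel. Since $\rho^{k+1}<\tau$, we may take $C=2/(\tau-\rho^{k+1})$ and $\epsilon_0=(\tau-\rho^{k+1})/10$. $\square$

### C.2 The radius

**Proof of Property 4.1.** At this scale $1-c$ is small, so even a few failing patterns could dominate its mean. We therefore replace $u$ by a function built only from the points that contract, and bound its mean squared increment from both sides.

Fix $w$, and fix $\epsilon>0$ small in terms of $\lambda$. Put $\varrho=w/\Lambda$ and $\delta=(1-2\epsilon)\varrho$. The assumptions give $p\to\infty$ and $p=O(N)$, so $\Lambda\to\infty$ and $\Lambda=O(N)$. In Steps 1–4, constants in $O(\cdot)$ depend only on $\lambda$. Terms $o(\cdot)$ are uniform in $Z$ and the kernel.

*Step 1: a cutoff.* Fix $Z$. Let $\mathcal A$ be the set of $x$ that contract at radius $\varrho$ under $F_x$, and let $\alpha_Z$ be its measure. (The set of such $(x,Z)$ is co-analytic, hence measurable.) Define
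$$\chi(x)=\Big(1-\frac{\operatorname{dist}(x,\mathcal A)}{\epsilon\varrho}\Big)_+ ,$$
with $\chi=0$ if $\mathcal A$ is empty. Where $\chi(x)>0$, choose measurably a point $\bar x\in\mathcal A$ with $\|\bar x-x\|<\epsilon\varrho$. We take $\bar x=x$ on $\mathcal A$, and elsewhere the first suitable point of a countable dense subset of $\mathcal A$. Put
$$\tilde u(x)=\chi(x)u(\bar x),\qquad\tilde v(x)=v(\bar x),$$
and set both to zero where $\chi=0$.

The function $\chi$ is $1/(\epsilon\varrho)$-Lipschitz, and its gradient vanishes almost everywhere on $\mathcal A$. For a $\delta$-pair, Eqs. 13 and 15 give
$$\mathbb E(\chi(x)-\chi(s))^2\le\frac{\delta^2\,\mathbb E\|\nabla\chi\|^2}{N-1}\le\frac{1-\alpha_Z}{\epsilon^2(N-1)}.\tag{18}$$
Call the pair *regular* if $|e^\top\tilde v(x)|\le\epsilon$ and $|e^\top\tilde v(s)|\le\epsilon$. By Eq. 12, irregular pairs have probability exponentially small in $N$, which is $o(\delta)$.

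*Step 2: the increments of $\tilde u$ are small.* Take a regular pair with $\chi(x)\chi(s)>0$. The points $\bar x,\bar s\in\mathcal A$ are distinct and within distance $\varrho$. The unit vector $\bar e$ from $\bar x$ to $\bar s$ satisfies $\|\bar e-e\|=O(\epsilon)$. Property 2 therefore applies to them, with $|a|,|a'|=O(\epsilon)$ and
$$a+a'=\bar e^\top(\tilde v(s)-\tilde v(x))\ge0 .$$
Since $f$ is odd and smooth with $f'(0)=T$, Eq. 6 gives
$$1-c(\bar x,\bar s)\le f(a)+f(a')\le(T+O(\epsilon))(a+a').$$
By Eq. 7, replacing $\bar e$ by $e$ changes $a+a'$ by a relative error $O(\epsilon)$. Hence, for a constant $T_\epsilon=T+O(\epsilon)$,
$$1-c(\bar x,\bar s)\le T_\epsilon\,e^\top(\tilde v(s)-\tilde v(x)).\tag{19}$$
As $c(\bar x,\bar s)>0$, both $u(\bar x)$ and $u(\bar s)$ are unit vectors, and
$$\|\tilde u(x)-\tilde u(s)\|^2=(\chi(x)-\chi(s))^2+2\chi(x)\chi(s)(1-c(\bar x,\bar s)).$$
If $\chi(x)\chi(s)=0$, the left side is at most $(\chi(x)-\chi(s))^2$.

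We now average the right side of Eq. 19 over all pairs. By symmetry,
$$\begin{aligned}\mathbb E\big[\chi(x)\chi(s)\,e^\top(\tilde v(s)-\tilde v(x))\big]
&=-2\,\mathbb E\big[\chi(x)^2e^\top\tilde v(x)\big]-2\,\mathbb E\big[\chi(x)(\chi(s)-\chi(x))\,e^\top\tilde v(x)\big]\\
&\le\delta+\frac{2\sqrt{1-\alpha_Z}}{\epsilon\sqrt{N-1}}\Big(\frac\delta2+\frac1{\sqrt{N-1}}\Big).\end{aligned}$$
For the first term we used $\mathbb E[e\mid x]=-\delta x/2$. For the second we used Cauchy–Schwarz with Eqs. 12 and 18. Altogether,
$$\tfrac12\mathbb E\|\tilde u(x)-\tilde u(s)\|^2\le(T_\epsilon+o(1))\delta+O\Big(\frac{\sqrt{1-\alpha_Z}}{\epsilon^2N}\Big).\tag{20}$$

*Step 3: $\tilde u$ correlates with $u$.* Take again a regular pair with $\chi(x)\chi(s)>0$. Let $e'$ be the component of $e$ orthogonal to $r(\bar s)$, so that $\|e'-e\|\le\epsilon$. Both cues $y\in\{x,\bar x\}$ are corrected for $\bar s$, and $\|y-\bar s+\delta e\|\le2\epsilon\varrho$. Taking the inner product of Eq. 3 with $e'$ gives
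$$e'^\top r(y)\le-(1-\lambda-O(\epsilon))\varrho\qquad\text{for }y\in\{x,\bar x\}.$$
The cue $x$ is also corrected for $\bar x$, so $\|r(x)-\ell(\bar x,x)r(\bar x)\|\le2\epsilon\varrho$. For small $\epsilon$, these inequalities force $\ell(\bar x,x)>0$. Thus $c(\bar x,x)>0$, and $c(\bar x,x)=1$ if $x\in\mathcal A$.

On such pairs, therefore, $\langle\tilde u(x),u(x)\rangle\ge1_{\mathcal A}(x)$. On all other pairs it is at least $1_{\mathcal A}(x)-2\chi(x)$. Irregular pairs have probability $o(1)$, and $\mathbb E[\chi(x)1_{\chi(s)=0}]=o(1)$ by Eq. 18. Hence
$$\langle\tilde u,u\rangle_{L^2}\ge\alpha_Z-o(1).\tag{21}$$

*Step 4: the increments of $\tilde u$ are large.* Let $q=p-\lceil\sqrt p\,\rceil$. Then $\Lambda_q\sim\Lambda$, and $D_q/M\to0$ by Eq. 9 and $D_{p-1}<M$. Since $u$ and $\tilde u$ have norm at most one, Eq. 21 gives
$$\|(I-\Pi_q)\tilde u\|_{L^2}\ge\alpha_Z-\|\Pi_qu\|_{L^2}-o(1).$$
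Write $\bar\alpha=\mathbb E\alpha_Z$, which is the probability that $\xi^1$ contracts at radius $\varrho$. By Property 1 and Jensen's inequality,
$$\mathbb E_Z\|(I-\Pi_q)\tilde u\|_{L^2}^2\ge\bar\alpha^2-o(1).$$
Since $\Lambda\delta^2\to0$, Eqs. 15 and 16 show that $1-P_j(1-\delta^2/2)\ge(1-o(1))\Lambda\delta^2/2$, uniformly over $j>q$. By Eq. 13, the average over $Z$ of the left side of Eq. 20 is thus at least $(\bar\alpha^2-o(1))\Lambda\delta^2/2$. Dividing by $\delta/2$ yields
$$(1-2\epsilon)\,w\,\bar\alpha^2\le2T_\epsilon+O\Big(\frac{\Lambda}{N}\cdot\frac{\sqrt{1-\bar\alpha}}{\epsilon^2w}\Big)+o(1).\tag{22}$$

*Conclusion.* The ratio $\Lambda/N$ is bounded. If $\bar\alpha\to1$ along a subsequence, Eq. 22 gives $(1-2\epsilon)w\le2T_\epsilon$ for every small $\epsilon$, and so $w\le2T$. Fixing $\epsilon$ instead shows that $w\,\alpha(w)^2$ is bounded for $w\ge1$. $\square$

### C.3 Non-asymptotic bounds

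For $\sqrt{2/\Lambda_m}\le\delta\le\sqrt2$, Eq. 5 with $q=m-1$ and Eq. 16 give $\mathbb E\,c(x,s)\le0.65$. Since $c\ge-1$ and $0.96\cdot\frac34-0.04>0.65$, we conclude that
$$\mathbb P\big(c(x,s)\ge\tfrac34\big)<0.96.\tag{23}$$

**Proof of Property 5.** Put $a_0=\delta/2+10/\sqrt{N-1}$, and suppose that $1-\lambda^2>49a_0^2$. Then $a_0<\sqrt{1-\lambda^2}$ and $Ta_0/\sqrt{1-a_0^2}\le1/7$, so $\exp[-2f(a_0)]\ge3/4$. By the hypothesis and Eq. 12, with probability at least $0.96$ both corrections hold and $|a|,|a'|\le a_0$. Property 2 now contradicts Eq. 23. $\square$

**Proof of Property 6.** Let $\delta=\sqrt{2/\Lambda_m}$. Keep $Z$ and its labels, and let $h_{x,\pm}$ be the fit after adding $x$ with label $\pm1$. With probability at least $0.96$, all four functions $h_{x,\pm}$ and $h_{s,\pm}$ interpolate and are $L$-Lipschitz.

On this event, $(h_{x,+}-h_{x,-})/2$ vanishes on $Z$, equals one at $x$, and has weights in the span of the stored features. It therefore equals $\ell(x,\cdot)$, so $\ell(x,s)\ge1-L\delta$. Likewise $\ell(s,x)\ge1-L\delta$. If $L\delta\le1/4$, then $c(x,s)\ge3/4$ on this event, contradicting Eq. 23. $\square$

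## D Networks that attain the bounds

### D.1 The kernel matrix

Let $\mathbf K_0$ and $F_0$ be the kernel matrix and the network for $K_0(x,y)=P_k(x^\top y)$. Put $d=D_k-D_{k-1}$. By the addition theorem, this kernel has features that are unit vectors in $\mathbb R^d$ with second moment matrix $\mathbf I/d$.

We use the following result [18, Theorem 5.62]. If $\mathbf K_0$ is the Gram matrix of $2\le M\le d$ independent random unit vectors in $\mathbb R^d$ with second moment matrix $\mathbf I/d$, then, for an absolute constant $C_0$,
$$\mathbb E\|\mathbf K_0-\mathbf I\|\le C_0\Big(\log M\cdot\mathbb E\max_\mu\sum_{\nu\ne\mu}(\mathbf K_0)_{\mu\nu}^2\Big)^{1/2}.$$

For $t_*\in(0,1)$, define
$$\eta=\max_{|t|\le t_*}P_k(t)^2,\qquad Q(s)=\sum_\nu P_k(s^\top\xi^\nu)^2\,1\{|s^\top\xi^\nu|\le t_*\}.$$
For fixed $s$, the summands are independent, lie in $[0,\eta]$, and have mean at most $1/d$. Since $e^y\le1+2y$ on $[0,1]$, Markov's inequality for $\exp(Q/\eta)$ gives
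$$\mathbb P\big(Q(s)>2M/d+\eta y\big)\le e^{-y}.\tag{24}$$
The same bound holds for $s=\xi^\mu$, by conditioning. Using Eq. 10 for the event that some overlap exceeds $t_*$, we obtain
$$\big(\mathbb E\|\mathbf K_0-\mathbf I\|\big)^2\le C_0^2\log M\,\Big[\frac{2M}d+\eta(1+\log M)+M^3(1-t_*^2)^{(N-2)/2}\Big].\tag{25}$$

We now add the linear term of Eq. 8, whose coefficient is $\gamma=(1-\theta)N/(\theta M)$. If $\mathbf K_0$ is invertible, all patterns are fixed points. Put $\mathbf B=(\mathbf I+\gamma\mathbf X\mathbf K_0^{-1}\mathbf X^\top)^{-1}$. The identity $\mathbf X(\mathbf K_0+\gamma\mathbf X^\top\mathbf X)^{-1}=\mathbf B\mathbf X\mathbf K_0^{-1}$ gives
$$F(s)=\mathbf BF_0(s)+(\mathbf I-\mathbf B)s\qquad(s\in\mathbb S).\tag{26}$$
When $M/N\to\infty$, the sample covariance $(N/M)\mathbf X\mathbf X^\top$ tends to $\mathbf I$ in operator norm, in probability [18, Theorem 5.39]. If also $\|\mathbf K_0-\mathbf I\|\to0$, then $\|\mathbf B-\theta\mathbf I\|\to0$. If $\theta=1$, then $\mathbf B=\mathbf I$ for every $M$.

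### D.2 Fixed noise

**Proof of Property 3(b).** Here $M/d=O(N^{-\epsilon})$. With $t_*=N^{-1/4}$, Eq. 14 gives $\eta=O(N^{-1/2})$. By Eq. 25, $\|\mathbf K_0-\mathbf I\|\to0$ in probability.

Apply the notation of Section 3 to $K_0$. When the kernel matrix of $Z$ is at least $\mathbf I/2$,
$$\mathbb E_x\|G(x)\|^2=\frac{\operatorname{tr}\big(ZK_0(Z,Z)^{-1}Z^\top\big)}d\le\frac{2M}d,\qquad \mathbb E_x\|\phi(x)-\psi(x)\|^2\le\frac Md .$$
For a $\delta$-pair it follows that, in probability, $G(x)\to0$, $G(s)\to0$ and $\ell(x,s)=P_k(\rho)+o(1)=\rho^k+o(1)$. Put $z=\rho^k$. By Eqs. 3 and 26, the network (8) that stores $x$ satisfies
$$F(s)=\theta zx+(1-\theta)s+o(1).$$

Choose $\theta=(1-\rho)(1+z)/(1-2z\rho+z^2)$. This lies in $(0,1]$ because $z\le\rho$. It equals one when $k=1$, while $M/N\to\infty$ when $k\ge2$, so the estimate of $\mathbf B$ applies in both cases. With this choice, $\theta zx+(1-\theta)s$ is the point nearest to $x$ on the line through $s$ and $zx$. Its distance from $x$ is $\lambda_z\delta$, where
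$$\frac{\lambda_z}{\sqrt{1-\lambda_z^2}}=\frac{1-z}{1+z}\cdot\frac{\sqrt{4-\delta^2}}\delta .$$
The right side decreases in $z$ and equals $T$ at $z=\tau$. By assumption $z>\tau$, so $\lambda_z<\lambda$. $\square$

### D.3 The radius

**Proof of Property 4.2.** By Eq. 9, $p/\log N\to\infty$. Call a quantity *negligible* if it is smaller than every fixed negative power of $N$. In particular, $\exp(-\Omega(p))$ is negligible.

Choose a small fixed $\epsilon>0$ and an even $k=(1+\epsilon)p+O(1)$ so that $w\Lambda_k/(2\Lambda)\le T_0$ for a constant $T_0<T$. By Eq. 9, $M/d$ is negligible.

Choose a constant $t_1<1$ with $M^3(1-t_1^2)^{(N-2)/2}\le e^{-N}$, and put $t_*=(1+t_1)/2$. With high probability, all overlaps between distinct patterns are at most $t_1$ in absolute value. Splitting Eq. 14 at $|\zeta|=1/2$ shows that $\eta$ is negligible. By Eq. 25, so is $\|\mathbf K_0-\mathbf I\|$, with high probability.

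*Step 1: the cross-talk is uniformly negligible.* Let
$$E_\mu(s)=F_0(s)-P_k(s^\top\xi^\mu)\,\xi^\mu .$$
We claim that $E_\mu(s)$ is negligible, uniformly over $\mu$ and all $s\in\mathbb S$ within distance $k^{-1/2}$ of $\xi^\mu$.

When $\mathbf K_0\succeq\mathbf I/2$, each $E_\mu$ is $3M\Lambda_k$-Lipschitz. Fix a net of $\mathbb S$ with mesh $e^{-N}/(M\Lambda_k)$ and $\exp(O(N^2))$ points. It suffices to treat net points within distance $2k^{-1/2}$ of $\xi^\mu$. These have overlap at most $t_*$, in absolute value, with every other pattern.

By Eq. 24 with $y=N^3$, the quantity $Q(s)$ is negligible on the whole net with high probability. Write $F_0(s)=\sum_\nu g_\nu(s)\xi^\nu$, where $g(s)=\mathbf K_0^\dagger K_0(\mathbf X,s)$. At the net points under consideration, both $g_\mu(s)-P_k(s^\top\xi^\mu)$ and $\sum_{\nu\ne\mu}g_\nu(s)^2$ are then negligible.

Since $k$ is even, $g(s)$ is unchanged when patterns change sign. Given the patterns up to sign, their signs are independent and uniform. Hoeffding's inequality therefore gives, for each $s$, $\mu$ and coordinate $i$,
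$$\mathbb P\Big(\Big|\sum_{\nu\ne\mu}g_\nu(s)\xi_i^\nu\Big|>N^2\Big(\sum_{\nu\ne\mu}g_\nu(s)^2\Big)^{1/2}\Big)\le2e^{-N^4/2}.$$
A union bound over the net, the patterns and the coordinates proves the claim.

*Step 2: the cross-talk is small relative to the noise.* For a unit vector $n\perp\xi^\mu$, put $s(t)=(\xi^\mu+tn)/\sqrt{1+t^2}$. Since $k$ is even, $(1+t^2)^{k/2}E_\mu(s(t))$ is a vector polynomial of degree at most $k$. It vanishes at $t=0$ and is negligible on $|t|\le k^{-1/2}$. By Markov's inequality for polynomials, its derivative on this interval is at most $k^{5/2}$ times its maximum there. Since $1/\Lambda=o(k^{-1/2})$, we obtain
$$\|E_\mu(s)\|=o(\|s-\xi^\mu\|)\qquad\text{uniformly for }\|s-\xi^\mu\|\le2w/\Lambda .$$

*Step 3: contraction.* Take $\theta=1-\lambda^2$. Let $s\in\mathbb S$ and $\Delta=s-\xi^\mu$, with $\|\Delta\|\le(1+o(1))w/\Lambda$. By Eq. 15,
$$0\le1-P_k(s^\top\xi^\mu)\le\Lambda_k\|\Delta\|^2/2\le(T_0+o(1))\|\Delta\| .$$
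By Eq. 26 and Step 2,
$$F(s)-\xi^\mu=-\theta\big(1-P_k(s^\top\xi^\mu)\big)\xi^\mu+(1-\theta)\Delta+o(\|\Delta\|).$$
Since $\Delta^\top\xi^\mu=-\|\Delta\|^2/2$, it follows that
$$\|F(s)-\xi^\mu\|^2\le\big(\theta^2T_0^2+(1-\theta)^2+o(1)\big)\|\Delta\|^2 .$$
We have $\theta^2T^2+(1-\theta)^2=\lambda^2$ and $T_0<T$, so the limiting coefficient is strictly below $\lambda^2$.

Finally, a cue $s\in\mathbb R^N$ within distance $w/\Lambda$ of $\xi^\mu$ satisfies $F(s)=F(\hat s)$ and $\|\hat s-\xi^\mu\|\le(1+o(1))\|s-\xi^\mu\|$. Eq. 2 therefore holds on the whole ball. $\square$
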